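# How many core points does facet separation need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a polytope $P$, a point outside it and an interior "core" point, the linear program of Conforti and Wolsey almost surely returns the facet crossed by the segment joining the two points. We ask how many core points a cutting plane algorithm needs when each contributes one facet per round and they may be placed with full knowledge of the instance. Let $P$ be full-dimensional, with $p$ integer and $d$ continuous variables. We show that for every $\kappa\ge1$ there exist $\kappa2^p$ core points with which the bound reaches the optimal value after at most $\kappa2^{p+\lceil d/\kappa\rceil+2}$ rounds, whatever the data and however ties are broken. If $d\ge2$, no bound in terms of the dimension holds with fewer than $2^p$ core points. If $d>160\kappa$, there are instances on which any $\kappa2^p$ core points need $2^{p+d/(80\kappa)-4}$ rounds for some way of breaking ties. For linear programs in $n$ variables, order $n/\log n$ core points are thus necessary and sufficient for a polynomial worst-case number of rounds.

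**Keywords** Integer programming · Cutting plane algorithm · Facets · Core points · Benders' algorithm · Helly numbers

**Mathematics Subject Classification** 90C11 · 90C57 · 52B11

## 1 Introduction

Given a polytope $P$, a point $x^*\notin P$ and a point $\hat x$ in the interior of $P$, Conforti and Wolsey [7] show that one linear program almost surely yields a facet of $P$ violated by $x^*$. It is the facet through which the segment from $\hat x$ to $x^*$ leaves $P$. The *core point* $\hat x$ is the only parameter of the method. When an algorithm separates repeatedly over the same polytope, as Benders' algorithm does, this point can be computed once and then kept.

Although almost every core point produces facets, the number of rounds depends heavily on the point chosen. In this paper we study the following question:

> If core points can be placed with complete knowledge of the instance, how many of them are needed to make the cutting plane algorithm converge quickly?

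We consider full-dimensional polytopes, count the rounds until the bound equals the optimal value, and take the worst case over the breaking of ties. For a linear program in $n$ variables, one well-placed core point always gives at most $2^{n+2}$ rounds, regardless of the number of facets and the size of the coefficients. With $k$ core points the exponent is essentially divided by $k$, and this is best possible up to a constant factor. With $p$ integer variables and at least two continuous ones, a bound depending only on the dimension exists if and only if there are at least $2^p$ core points. The upper bounds are existence results. The lower bounds apply to every method of selecting core points, however expensive.

In Sect. 2 we define the algorithm and give a small example, and in Sect. 3 we outline the results. The upper bound is proved in Sect. 4 and the lower bounds in Sect. 5. In Sect. 6 we give a version of the exponential lower bound that does not depend on ties, and consider core points that move or lie outside $P$. Sect. 7 lists some open questions.

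### 1.1 Relation to earlier work

Veinott [18] introduced separation along a segment from an interior point, and Kronqvist et al. [13] apply it to convex mixed integer programs. Serrano et al. [17] show that it is Kelley's method [12] applied to the gauge function centered at that point. In Benders' algorithm, core points go back to Magnanti and Wong [14]. Brandenberg and Stursberg [6] place the cuts of [7] in a general framework for cut selection.

Papadakos [16] and Ben-Ameur and Neto [5] update the interior point during the algorithm. Ben-Ameur and Neto [4] also study separation with several points at once. We know of no earlier bounds on the number of rounds under the best placement of a given number of core points.

The usual upper bound for Kelley's method is a packing estimate, which depends on the accuracy and on a Lipschitz constant. Nesterov [15, Sect. 3.3.2] presents an example that needs exponentially many rounds. That example concerns one fixed separation rule, and it exploits a master problem with many optimal solutions. Our Theorem 3 borrows the latter device, but must defeat all choices of core points with a single instance.

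The Helly number of $\mathbb Z^p\times\mathbb R^d$ is $2^p(d+1)$, see Hoffman [11] and Averkov and Weismantel [1]. So that many facets certify optimality, and one can put a core point next to each of them. Our concern is what happens with fewer core points. Baes et al. [2] use Doignon's theorem [9] to obtain optimality certificates with $2^p$ members, and Proposition 4 below is a polyhedral form of that idea.

Grünbaum's inequality [10] is commonly used to choose the point to be separated, see e.g. Basu and Oertel [3]. Here it serves to choose the core point. The other main tool is a theorem of Dobbins [8] on barycenters of points in the skeleton of a polytope.

## 2 The cutting plane algorithm with several core points

Let $n=p+d$ and $X=\mathbb Z^p\times\mathbb R^d$. An *instance* consists of a full-dimensional polytope $P\subset\mathbb R^n$ with $P\cap X\ne\emptyset$, a polytope $R\supseteq P$ (the initial relaxation) and a vector $c$. Its optimal value is
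$$z=\max\{cx: x\in P\cap X\}.$$

A *core point* is a point $\hat x\in\operatorname{int}(P)$. Given $x^*\notin P$, the separation LP of [7] is
$$\max\{\gamma(x^*-\hat x)-\gamma_0:\ \gamma(x-\hat x)\le\gamma_0\ \ \forall x\in P,\ \ -1\le\gamma_0\le1\}.\tag{1}$$
Let $x^\circ$ be the *crossing point*, where the segment $[\hat x,x^*]$ meets the boundary of $P$. By Theorem 1 in [7], the optimal solutions of (1) are the valid inequalities with $\gamma_0=1$ that are tight at $x^\circ$. We say that a facet is *selected* by $\hat x$ at $x^*$ if it contains $x^\circ$.

**Proposition 1** *Let $P=\{x:a_ix\le b_i,\ i\in I\}$, where all $a_i\neq0$. Let*
$$s_i(x)=b_i-a_ix,\qquad \rho_i=-\frac{s_i(x^*)}{s_i(\hat x)},\qquad\rho=\max_{i\in I}\rho_i.$$
*Then $x^\circ=(1-\mu)x^*+\mu\hat x$ with $\mu=\rho/(1+\rho)\in(0,1)$. Inequality $i$ is tight at $x^\circ$ if and only if $\rho_i=\rho$, and in this case it is violated by $x^*$.*

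*Proof* Since $x^*\notin P$, we have $\rho>0$. The slack of inequality $i$ at the stated point is $s_i(\hat x)(\rho-\rho_i)/(1+\rho)$. This is nonnegative, and it is zero exactly when $\rho_i=\rho$. □

Given $k$ core points, the algorithm starts with $R_1=R$, and round $t$ is as follows.

1. Find an optimal solution $x^t$ of the *master problem* $\max\{cx:x\in R_t\cap X\}$. Stop if $x^t\in P$.
2. For each core point, take a facet that it selects at $x^t$. Add these facets to $R_t$ to obtain $R_{t+1}$.

A *run* is an execution with any choices in the two steps. Every run is finite, since every round except the last adds a new facet. Its *length* is the number of rounds with $cx^t>z$. Once $cx^t=z$ the bound is exact, and if the master problem then has a unique optimal solution, the algorithm stops. The quantity that we study is
$$T(p,d,k)=\sup_{\text{instances}}\ \ \min_{k\text{ core points}}\ \ \max_{\text{runs}}\ \text{length}.$$

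**Remark 1** For a fixed $x^*$, the core points that select two facets lie in finitely many hyperplanes. If $x^t$ is always a vertex of $\operatorname{conv}(R_t\cap X)$, only finitely many iterates are possible. So for almost all core points there are no ties in Step 2, and this step amounts to solving (1) once for each core point.

### 2.1 A planar example

For an arbitrary core point, the length cannot be bounded in terms of the dimension.

**Example 1** Given a positive integer $N$, define on $[0,N]$ the functions
$$\varphi_0(v)=-v,\qquad\varphi_i(v)=-v+3^i(v-i+1),\quad i=1,\dots,N,$$
and let $M$ bound their absolute values. For $1\le j\le N$ we have:

(a) If $|v-j|<1/2$, then $\varphi_j(v)$ is the unique largest of $\varphi_1(v),\dots,\varphi_N(v)$. Indeed $\varphi_{i+1}(v)-\varphi_i(v)=3^i(2v-2i-1)$ for $i\geq1$.

(b) The function $\max\{\varphi_0,\varphi_{j+1},\dots,\varphi_N\}$ has the unique minimizer $v=j$, with value $-j$. Indeed it equals $-v$ for $v\le j$ and exceeds $-j$ for $v>j$.

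For a large $H$, let
$$P=\{(v,\theta):0\le v\le N,\ \max_{i\ge1}\varphi_i(v)\le\theta\le H\},\qquad R=\{(v,\theta):0\le v\le N,\ \varphi_0(v)\le\theta\le H\}.$$
We maximize $-\theta$, with no integer variables. Since $\varphi_1(v)=2v$ and all $\varphi_i(0)\le0$, we have $z=0$.

Suppose the core point has $\hat\theta\ge(4N+1)M$, which is true of most points of $P$ when $H$ is large. Then $\rho\le1/(2N)$ at every iterate, so the crossing point has $|v^\circ-v^*|<1/2$. By (a) and (b), the iterates have $v=N,N-1,\dots,1$, and the length is $N$. On the other hand, a core point close to the middle of the edge $\theta=2v$ gives length 1.

## 3 Outline of the main results

Let $\kappa=\lfloor k/2^p\rfloor$. Theorems 1, 2 and 3 below give
$$
\begin{aligned}
T(p,d,k)&\le\kappa\,2^{p+\lceil d/\kappa\rceil+2}&&\text{if }\kappa\ge1,\\
T(p,d,k)&=\infty&&\text{if }\kappa=0\text{ and }d\ge2,\\
T(p,d,k)&\ge2^{p+d/(80\kappa)-4}&&\text{if }\kappa\ge1\text{ and }d>160\kappa.
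\end{aligned}
$$

For the upper bound, we make each core point responsible for one valid inequality, which need not be a facet. Suppose the inequality induces a face of codimension $r+1$. A core point close to this face, and well centered in the directions transversal to it, enforces the inequality within $O(2^r)$ rounds (Proposition 2). It remains to certify optimality with few inequalities for which $r$ is small. Doignon's theorem gives $2^p$ inequalities with $r\le d$. Dobbins' theorem splits each of them into $\kappa$ inequalities with $r\le\lceil d/\kappa\rceil$.

For the lower bounds, we put a copy of a continuous problem over each vertex of the cube $[0,1]^p$, in such a way that a core point can help with only one copy (Proposition 5). If $k<2^p$, some copy receives no help and behaves as in Example 1. Otherwise we use a problem in which each of many blocks offers $4\kappa$ alternatives. In a block where the iterate vanishes, a core point reveals at most one of them.

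## 4 Placing the core points

In this section $a_ix\le b_i$, $i\in I$, are the facets of $P$. Let $\Gamma(P)$ be the cone of all $(g,h)$ such that $gx\le h$ is valid for $P$. It is a pointed cone of dimension $n+1$ with extreme rays $(a_i,b_i)$.

A valid inequality is *supporting* if it induces a nonempty proper face $G$ of $P$. Its *order* is then $n-1-\dim(G)$, so facets have order 0. We use the standard correspondence between the faces of $P$ and of $\Gamma(P)$. The supporting inequalities are the nonzero vectors in proper faces of $\Gamma(P)$. The smallest face of $\Gamma(P)$ containing a supporting inequality of order $r$ has dimension $r+1$, and it is generated by the facets that contain $G$.

### 4.1 One core point for one inequality

Grünbaum's inequality [10] states that a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

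**Proposition 2** *Let $gx\le h$ be a supporting inequality of order $r$ and let $\delta>0$. There is a nonempty open set of core points $\hat x$ with the following property. Let $x^1,\dots,x^N\in R$ satisfy $gx^t\ge h+\delta$, let facet $i_t$ be selected by $\hat x$ at $x^t$, and suppose that $x^t$ satisfies inequality $i_j$ whenever $j<t$. Then $N\le2^{r+2}$.*

*Proof* Let $x_0$ be in the relative interior of the face induced by $gx\le h$, and let $J$ index the facets tight at $x_0$. Then $(g,h)=\sum_{i\in J}\lambda_i(a_i,b_i)$ with all $\lambda_i>0$. Write $s(x)=(s_i(x))_{i\in J}$, so that $h-gx=\lambda s(x)$. Since $s(x_0)=0$, the image $W$ of $s$ is a linear space, and its dimension is $r+1$. As $W$ contains a strictly positive vector,
$$S=\{\sigma\in W:\sigma\ge0,\ \lambda\sigma=1\}$$
is a polytope of dimension $r$ with a strictly positive centroid.

Since $1/e>1/3$, the centroid has a relatively open neighborhood $V$ in $S$ such that every closed halfspace of $\operatorname{aff}(S)$ meeting $V$ contains at least a third of the volume of $S$. (If $r=0$, take $V=S$.)

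For a core point $\hat x$, let $\varepsilon=\lambda s(\hat x)$ and $\bar\sigma=s(\hat x)/\varepsilon$. We require
$$\bar\sigma\in V\qquad\text{and}\qquad\max_{x\in R}\frac{-s_i(x)}{s_i(\hat x)}<\frac\delta\varepsilon\quad\text{for all }i\notin J.\tag{2}$$
These conditions define an open set. To see that it is nonempty, choose $x'$ such that $s(x')$ is the centroid of $S$, and take $\hat x=x_0+\varepsilon(x'-x_0)$ with $\varepsilon>0$ small. Since $s_i(x_0)>0$ for $i\notin J$, this point is in $\operatorname{int}(P)$ and satisfies (2).

We have $\lambda s(x^t)\le-\delta$ and $\lambda s(\hat x)=\varepsilon$, so at $x^t$ some facet in $J$ has ratio at least $\delta/\varepsilon$. By (2) and Proposition 1, $i_t\in J$. Let $\rho^t$ be the maximum ratio at $x^t$ and let
$$\tau^t=s(x^t)+\rho^ts(\hat x)\in W.$$
Then $\tau^t\ge0$, $\tau^t_{i_t}=0$ and $\lambda\tau^t<\rho^t\varepsilon$. For $j<t$ we have $s_{i_j}(x^t)\ge0$, and therefore $\tau^t_{i_j}\ge\rho^t\varepsilon\bar\sigma_{i_j}>0$. Hence for $t\ge2$ the point $\sigma^t=\tau^t/(\lambda\tau^t)$ is well defined, lies in $S$ and satisfies
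$$\sigma^t_{i_t}=0,\qquad\sigma^t_{i_j}>\bar\sigma_{i_j}\quad\text{for }j<t.\tag{3}$$

If $r=0$, no point of $S$ has a zero coordinate, so $N\le1$. Otherwise consider the sets
$$K_t=\left\{\tfrac12(\sigma^t+\sigma):\ \sigma\in S,\ \sigma_{i_t}\le\bar\sigma_{i_t}\right\}\subseteq S,\qquad t=2,\dots,N.$$
Since $\bar\sigma\in V$, each has volume at least $2^{-r}\operatorname{vol}(S)/3$. For $2\le j<t$, (3) shows that coordinate $i_j$ is at most $\bar\sigma_{i_j}/2$ on $K_j$ and greater than $\bar\sigma_{i_j}/2$ on $K_t$. So these sets are disjoint, and $N\le1+3\cdot2^r\le2^{r+2}$. □

### 4.2 Choosing the inequalities

Dobbins [8, Theorem 1] proves that every point of a polytope of dimension $\kappa m$ is the average of $\kappa$ points, each lying in a face of dimension at most $m$. The same holds for polytopes of smaller dimension, as one sees by taking the product with a cube and projecting back.

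**Proposition 3** *For every integer $\kappa\ge1$, a supporting inequality of order $r$ is the sum of $\kappa$ supporting inequalities of order at most $\lceil r/\kappa\rceil$.*

*Proof* Let $F$ be the smallest face of $\Gamma(P)$ containing the inequality $(g,h)$. Since $F$ is pointed, it has a bounded cross-section $D$ through $(g,h)$, and $\dim(D)=r$. By Dobbins' theorem, $(g,h)$ is the average of $\kappa$ points in faces of $D$ of dimension at most $\lceil r/\kappa\rceil$. Each is a nonzero vector in a face of $F$ of dimension at most $\lceil r/\kappa\rceil+1$. Dividing these vectors by $\kappa$ gives the result. □

It would not suffice to write $(g,h)$ as a combination of $r+1$ facets and divide these into $\kappa$ groups. Already the sum of two facets can have order $r$.

Doignon's theorem [9] states that if finitely many convex sets in $\mathbb R^p$ have no common integer point, then some $2^p$ or fewer of them have none.

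**Proposition 4** *For every $\delta>0$ there are at most $2^p$ supporting inequalities of order at most $d$ such that every $x\in X$ with $cx\ge z+\delta$ violates one of them.*

*Proof* We may assume $c\ne0$. If $p=0$, take $cx\le z$. Now let $p\ge1$. Write $x=(y,w)\in\mathbb R^p\times\mathbb R^d$ and split other vectors accordingly. Consider the pointed polyhedral cone
$$C=\{(g,h,\alpha)\in\Gamma(P)\times\mathbb R_+:\ g^w=\alpha c^w\}.$$
For $\xi=(g,h,\alpha)\in C$, let
$$H(\xi)=\{y\in\mathbb R^p:\ (g^y-\alpha c^y)y\le h-\alpha(z+\delta)\}.$$
If $x=(y,w)$ satisfies $gx\le h$ and $cx\ge z+\delta$, then $y\in H(\xi)$.

Fix $y\in\mathbb Z^p$. There is no $w$ with $(y,w)\in P$ and $c^yy+c^ww\ge z+\delta$. By Farkas' lemma there is $\xi\in C$ with $y\notin H(\xi)$. This is a strict homogeneous linear inequality in $\xi$, so we may take $\xi$ on an extreme ray of $C$.

Thus the finitely many sets $H(\xi)$ given by the extreme rays of $C$ have no common integer point. By Doignon's theorem, at most $2^p$ of them have none. Every $x\in X$ with $cx\ge z+\delta$ then violates one of the corresponding inequalities $gx\le h$. We discard those with $(g,h)=0$.

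Finally, $C$ is obtained from $\Gamma(P)\times\mathbb R_+$ by imposing $d$ equations. So an extreme ray of $C$ lies in a face of $\Gamma(P)\times\mathbb R_+$ of dimension at most $d+1$. Hence $(g,h)$ lies in a face of $\Gamma(P)$ of dimension at most $d+1<n+1$, and it is supporting of order at most $d$. □

We can now prove the upper bound.

**Theorem 1** *Let $\kappa\ge1$ be an integer and let $k\ge\kappa2^p$. For every instance there is a nonempty open set of $k$-tuples of core points for which every run has length at most*
$$\kappa\,2^{p+\lceil d/\kappa\rceil+2}.$$

*Proof* Each $R_t$ is obtained from $R$ by adding facets of $P$, so the master problem has finitely many possible optimal values. Hence there is $\delta>0$, independent of the core points and of the run, such that every iterate with $cx^t>z$ lies in the compact set
$$Z=\{x\in R\cap X:\ cx\ge z+\delta\}.$$

Apply Proposition 4, and split each of the resulting inequalities by Proposition 3. A point that violates a sum of inequalities violates one of the terms. So we obtain at most $\kappa2^p$ supporting inequalities of order at most $\lceil d/\kappa\rceil$ such that every point of $Z$ violates one of them. By compactness there is $\delta'>0$ such that every point of $Z$ violates one of them by at least $\delta'$.

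For each of these inequalities, choose a core point from the open set given by Proposition 2 with $\delta'$ in place of $\delta$. Choose the remaining core points arbitrarily. Given a run, assign each round with $cx^t>z$ to an inequality that $x^t$ violates by at least $\delta'$. Since cuts are never removed, the iterates assigned to one inequality satisfy the hypotheses of Proposition 2. So there are at most $2^{\lceil d/\kappa\rceil+2}$ of them. □

Since the set of good tuples is open, it contains tuples for which Remark 1 applies.

## 5 Instances on which every placement is slow

### 5.1 A copy of a continuous problem at each corner

Let $B\subset\mathbb R^{d-1}$ be a full-dimensional polytope and let $f$ be the maximum of a finite family $\mathcal F$ of affine functions. Let $\varphi_0$ be an affine function with $\varphi_0\le f$ on $B$. Let $M>0$ bound the absolute values of all these functions on $B$. Fix $\eta\in(0,1)$ and set $L=8M/\eta$.

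We call the points $\bar y\in\{0,1\}^p$ *corners*. (If $p=0$, there is one corner.) The function $\|y-\bar y\|_1$ is affine on $[0,1]^p$. Hence
$$\chi(y)=-L\min\Big\{\tfrac14,\ \min_{\bar y}\|y-\bar y\|_1\Big\}$$
is convex and piecewise affine on the cube, and it vanishes at the corners. Consider the instance
$$
\begin{aligned}
P&=\{(y,v,\theta)\in[0,1]^p\times B\times\mathbb R:\ f(v)+\chi(y)\le\theta\le M+1\},\\
R&=\{(y,v,\theta)\in[0,1]^p\times B\times\mathbb R:\ \varphi_0(v)+\chi(y)\le\theta\le M+1\},
\end{aligned}\tag{4}
$$
in which $y$ is integer and we maximize $-\theta$. Its optimal value is $z=-\min_Bf$.

The polytope $P$ is described by the constraints of $[0,1]^p\times B$, the bound $\theta\le M+1$, the inequalities $\theta\ge\varphi(v)-L/4$ for $\varphi\in\mathcal F$, and the inequalities
$$[\varphi,\bar y]:\qquad\theta\ge\varphi(v)-L\|y-\bar y\|_1,\qquad\varphi\in\mathcal F,\ \bar y\in\{0,1\}^p.$$

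A core point $(\hat y,\hat v,\hat\theta)$ is *near* the corner $\bar y$ if $\|\hat y-\bar y\|_1<1/2$. It is near at most one corner.

**Proposition 5** *In instance (4), let $x^*=(\bar y,v^*,\theta^*)\in(R\cap X)\setminus P$, let $\hat x=(\hat y,\hat v,\hat\theta)$ be a core point, and let $\mu$ be as in Proposition 1.*

1. *Every facet selected by $\hat x$ at $x^*$ is of the form $[\varphi,\bar y]$, where $\varphi$ attains the maximum defining $f$ at $v^\circ=(1-\mu)v^*+\mu\hat v$.*
2. *Such a facet is satisfied by all points of $R\cap X$ with $y\ne\bar y$.*
3. *If $\hat x$ is not near $\bar y$, then $\mu<\eta$.*

*Proof* Every $(y,v,\theta)\in R\cap X$ satisfies $\varphi(v)-\theta\le2M\le L/4$ for all $\varphi\in\mathcal F$. So the only inequalities in the description of $P$ that it can violate are those of the form $[\varphi,y]$, and the violation is at most $2M$.

By Proposition 1, a selected facet is violated by $x^*$, so it has the form $[\varphi,\bar y]$. This also gives 2. At the crossing point this inequality is tight and all inequalities $[\varphi',\bar y]$ hold. So $\varphi(v^\circ)=f(v^\circ)$, which proves 1.

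Suppose $\hat x$ is not near $\bar y$. Since $\hat\theta\ge\varphi(\hat v)-L/4$, the slack of $[\varphi,\bar y]$ at $\hat x$ is at least $L/4$. Therefore $\mu<\rho\le8M/L=\eta$. □

### 5.2 Fewer than $2^p$ core points

**Theorem 2** *Let $d\ge2$ and $1\le k<2^p$. For every $N$ there is an instance on which every run, with any $k$ core points, has length at least $N$. In particular $T(p,d,k)=\infty$.*

*Proof* In (4) take $B=[0,N]\times[0,1]^{d-2}$ and $\eta=1/(2N)$. Take $\varphi_0$ and $\mathcal F=\{\varphi_1,\dots,\varphi_N\}$ from Example 1, as functions of the first coordinate $v_1$. Then $z=0$. Since $k<2^p$, there is a corner $\bar y$ that no core point is near. By Proposition 5, rounds at other corners do not affect the master problem on $y=\bar y$.

Suppose that for some $j\ge1$ the cuts generated so far at $\bar y$ are exactly $[\varphi_i,\bar y]$, $i>j$. Initially this holds with $j=N$. By (b) of Example 1, the optimal value of the master problem on $y=\bar y$ is $j>z$, and it is attained only with $v_1=j$.

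So the run cannot end without another round at $\bar y$, and in that round $v^*_1=j$ and $cx^t>z$. By 3. of Proposition 5, every core point gives $|v^\circ_1-j|<1/2$. By (a) of Example 1, every core point then selects $[\varphi_j,\bar y]$. By induction there are $N$ such rounds. □

**Remark 2** The values of $v_1$ and $\theta$ in these $N$ rounds are integers, so the proof is unchanged if one or both variables are declared integer. Thus $T(p,1,k)=\infty$ for $k<2^{p-1}$, and $T(p,0,k)=\infty$ for $k<2^{p-2}$.

### 5.3 At least $2^p$ core points

**Theorem 3** *Let $k\ge2^p$, $\kappa=\lfloor k/2^p\rfloor$ and $d>160\kappa$. There is an instance on which, for any $k$ core points, some run has length at least $2^{p+d/(80\kappa)-4}$.*

*Proof* Let
$$\nu=2\left\lfloor\frac{d-1}{160\kappa}\right\rfloor,\qquad m=16\nu,\qquad q=4\kappa,\qquad\eta=\frac1{2m}.$$
Then $\nu$ is even, $\nu\ge2$ and $\nu\ge d/(80\kappa)-2$. Also $m(q+1)\le80\kappa\nu\le d-1$.

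*The instance.* We name $m(q+1)$ of the coordinates of $\mathbb R^{d-1}$ as $u_j$ and $v_{jl}$, for $j=1,\dots,m$ and $l=1,\dots,q$. Let $B$ be defined by
$$0\le v_{jl}\le u_j\le1,\qquad\sum_{j=1}^mu_j\le\nu.$$
Any other coordinates range over $[0,1]$ and play no role. Let $v_{j0}$ denote the constant $\eta$, and let $\mathcal F$ consist of the functions
$$\varphi_\pi(v)=\sum_{j=1}^mv_{j\pi_j}-\frac1q\sum_{j=1}^m\sum_{l=1}^qv_{jl},\qquad\pi\in\{0,1,\dots,q\}^m.$$
The function $\varphi_\pi$ attains the maximum defining $f(v)$ if and only if each $\pi_j$ maximizes $v_{jl}$ over $0\le l\le q$. Since a maximum is at least an average, $f\ge0$.

Take $\varphi_0=-1/2$ and form the instance (4). Then $z\le0$. A point of $R_t\cap X$ with $\theta=-1/2$ is optimal for the master problem and has value greater than $z$.

*Test points.* Assume first that each core point is *generic*, in the sense that its coordinates $\hat v_{jl}$, $l\geq1$, are pairwise distinct. Call a corner *light* if at most $2\kappa$ core points are near it. The number of other corners is at most
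$$\frac{k}{2\kappa+1}<\frac{\kappa+1}{2\kappa+1}\,2^p\le\frac23\,2^p,$$
so more than $2^p/3$ corners are light.

Fix a light corner $\bar y$. For each $j$, each core point near $\bar y$ has a unique index $l\ge1$ maximizing $\hat v_{jl}$. Choose a set $\Phi_j\subset\{1,\dots,q\}$ of size $q/2=2\kappa$ that avoids all these indices.

For $U\subset\{1,\dots,m\}$ with $|U|=\nu$, define the *test point* $x(\bar y,U)\in R\cap X$ as follows. It has $y=\bar y$ and $\theta=-1/2$. It has $u_j=1$ for $j\in U$, and $v_{jl}=1$ for $j\in U$, $l\in\Phi_j$. All its other coordinates are zero.

*The effect of one round.* Consider an iterate $x^*$ with $y=\bar y$ whose vector $u^*$ is binary. Let $U^*$ be the support of $u^*$, so $|U^*|\le\nu$. Let $[\varphi_\pi,\bar y]$ be selected at $x^*$ by one of the core points. We claim that
$$\pi_j\notin\Phi_j\quad\text{for all }j\notin U^*.\tag{5}$$
For such $j$ and $l\ge1$ we have $v^*_{jl}=0$, so $v^\circ_{jl}=\mu\hat v_{jl}$ with $\mu>0$. If the core point is near $\bar y$, then by Proposition 5 the index $\pi_j$ is either 0 or the maximizer of $\hat v_{jl}$. If it is not near $\bar y$, then $\mu\hat v_{jl}<\eta$ for all $l\ge1$, so $\pi_j=0$. This proves (5).

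By (5), the value of $\varphi_\pi$ at $x(\bar y,U)$ is at most
$$m\eta+|U\cap U^*|-\frac\nu2=|U\cap U^*|-\frac{\nu-1}2.$$
The test point is cut off only if this exceeds $-1/2$, that is, only if $|U\cap U^*|\ge\nu/2$. This condition is the same for all core points. The fraction of sets $U$ that satisfy it is at most
$$\binom{\nu}{\nu/2}\left(\frac\nu m\right)^{\nu/2}\le2^\nu\,4^{-\nu}=2^{-\nu}.$$
So the round removes at most a fraction $2^{-\nu}$ of the test points at $\bar y$. By Proposition 5, no round removes a test point at a corner other than its own.

*The run.* As long as a test point remains, it is optimal for the master problem, and we take one as the iterate. Each light corner then accounts for at least $2^\nu$ rounds. The length is therefore at least
$$N:=\lceil2^{p+\nu}/3\rceil\ge2^{p+d/(80\kappa)-4}.$$

Finally, approximate an arbitrary $k$-tuple of core points by a sequence of generic ones. There are finitely many possible test points and finitely many facets. So along a subsequence, the first $N$ rounds of the above runs have the same iterates and the same selected facets. The ratios $\rho_i$ are continuous in $\hat x\in\operatorname{int}(P)$, so these facets are also selected by the limit points. These $N$ rounds therefore begin a run for the given core points. □

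**Remark 3** The test points are vertices of $R$. For generic core points, the proof applies to every run that takes an optimal solution with binary $u$ whenever one exists. For $p=0$ the instance is otherwise easy: $P$ has an extended formulation of linear size, $z=0$, and the $4k$ inequalities with $\pi=(l,\dots,l)$, $l\ge1$, already imply $\theta\ge0$.

**Corollary 1** *For linear programs, $T(0,n,k(n))$ is bounded by a polynomial in $n$ if and only if $k(n)=\Omega(n/\log n)$. For each fixed $k$, $T(0,n,k)=2^{\Theta(n)}$.*

*Proof* For the upper bounds, apply Theorem 1 with $\kappa=\min\{k,n\}$. For the lower bounds, Theorem 3 shows that either $k\ge n/160$ or $\log_2T(0,n,k)\ge n/(80k)-4$. □

## 6 Further aspects

### 6.1 Integer master problems with no integrality gap

Theorem 3 uses the freedom to choose among the optimal solutions of the master problem. We now give a setting in which the bounds match without this freedom. An instance is *gap-free* if $\max\{cx:x\in P\}=z$.

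**Proposition 6**

1. *For every gap-free instance in $\mathbb R^n$, with any number of integer variables, there are $k$ core points for which every run has length at most $k2^{\lceil n/k\rceil+2}$.*
2. *If $n>160k$, there is a gap-free mixed integer instance in $\mathbb R^n$ such that, for any $k$ core points outside a finite union of hyperplanes, every run has length at least $2^{n/(80k)-2}$.*

*Proof* For 1., we may assume $c\ne0$. Then $cx\le z$ is a supporting inequality of order less than $n$. Use it in the proof of Theorem 1 in place of the inequalities of Proposition 4, and split it into $k$ terms.

For 2., take the instance of Theorem 3 with $p=0$, $d=n$ and $\kappa=k$. Replace the constants $v_{j0}$ by 0 and declare $u$ integer. Then $f\ge0$ and $f(0)=0$, so the instance is gap-free.

There is one corner, it is light, and all core points are near it. The value $v_{j0}=\eta$ was needed only for core points that are not near. So for generic core points (5) and the estimate that follows it remain valid. Every iterate now has binary $u$, and hence every run has length at least $2^\nu$. □

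### 6.2 Moving the core point, or placing it outside $P$

The proof of 2. in Proposition 6 uses only that each cut is selected by one of $k$ generic points. It therefore covers algorithms that update the core point as they proceed. On that instance, a run of length less than $2^{n/(80k)-2}$ with generic core points must use more than $k$ different ones.

Conforti and Wolsey also consider points $\hat x\notin P$ in the relative interior of the penumbra or of the reverse cone of $P$ with respect to $x^*$. By Propositions 5 and 8 in [7], a facet returned by (1) is then violated by $x^*$ and tight at a point $(1-\mu)x^*+\mu\hat x$ of $P$. Here $\mu\ne0$, but $\mu$ may be negative.

The lower bound of Proposition 6 holds for such generic points as well. For $j\notin U^*$, the index $\pi_j$ is now 0, the maximizer of $\hat v_{jl}$ or its minimizer. The $k$ points thus exclude at most $2k=q/2$ indices in each block, and the sets $\Phi_j$ can still be chosen so that (5) holds.

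## 7 Final remarks

One core point is enough to obtain facets, but in the worst case it is not enough to obtain the right facets quickly, wherever it is placed. Several questions remain.

- The core points of Theorem 1 are built from an optimality certificate and from Dobbins' decomposition, whose existence is proved topologically. Given an optimal solution of a linear program, can $O(n/\log n)$ core points that guarantee polynomial length be computed in polynomial time?
- Suppose that $p=0$ and that every master problem has a unique optimal solution. Theorem 3 does not cover this case. Can the best single core point still need exponentially many rounds?
- Our bounds place the exponential growth rate of $T(0,n,1)$ between $2^{1/80}$ and 2. What is its value?
- With split cuts, the polytope to be separated changes from round to round. Is there a similar trade-off for core points fixed in the interior of the integer hull?
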